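# Loss of Stability in Federated LQR over Noisy and Lossy Uplinks: A Small-Stepsize Four-Thirds Law and Its Breakdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constants in the exponent, the probability that federated policy gradient for LQR destabilizes an agent when its stepsize $\eta$ is small. We assume Gaussian uplink noise, fixed packet counts, a horizon polynomial in $1/\eta$ and at least of that order, and local gradient estimates of bounded error, which polynomially many rollouts provide. The agents need not be similar. With lossless full-gradient transmission and no amplitude limit, the failure probability is $\exp(-\Theta(\eta^{-4/3}))$ in every dimension. If two agents have different stabilizing sets and the server averages what it receives, any fixed positive dropout rate raises it to $\exp(-\Theta(\eta^{-1}))$. Independent spherical projections of a nonscalar gain have the same effect without dropout. We propose a synchronized scalar scheme that restores the four-thirds law at every dropout rate below one. For noise levels up to $\eta^{-1/6}$, one formula gives the joint dependence on stepsize, noise, dropout, and a sufficiently large amplitude limit. For lossless full-gradient transmission, we also give an explicit dimension-free bound on the leading constant, and its exact value for scalar plants.

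## I. Introduction

In federated learning of a linear quadratic regulator (LQR), a server updates a common feedback gain from gradient information sent by a fleet of agents. Every gain is applied to the physical systems, so an uplink error can destabilize them. Rostami, Talebi, and Kia [1] posed the problem of characterizing the *resilience region*: the stepsizes, noise levels, and dropout rates at which learning remains stabilizing. They gave sufficient conditions for several scalar encodings and explored the region by simulation.

Their analysis keeps the iterates in a fixed sublevel set of the cost. Stability, however, is lost only at the boundary of the stabilizing set. There the cost is infinite, and its gradient repels the iterates with unbounded force. The true failure probability depends on how an unreliable uplink defeats this barrier. We ask three research questions. *(RQ1) How likely is a loss of stability at a small stepsize? (RQ2) Which features of the uplink and the encoding determine that probability? (RQ3) Can scalar messages over a lossy link be as safe as lossless full gradients?*

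*Related Work:* Stability and convergence of policy gradient are known for a single system [2]–[4] and for fleets of similar systems [5]. Recent results cover high-probability convergence with cheap stochastic gradients [6], exact convergence under small heterogeneity [7], [8], rate-limited channels [9], and perturbed gradient flows [10]. These works give sufficient conditions. The closest result is [1, Th. 1], whose failure bound does not decrease with the stepsize. We know of no earlier matching bounds on the failure probability as a function of the stepsize.

For smooth potentials and finite barriers, Freidlin–Wentzell theory gives escape probabilities of order $\exp(-c/\eta)$ [11]; see [12] for randomly perturbed maps. Discretization is known to destabilize diffusions with steep drift [13], in particular through rare large noise increments [14]. That qualitative mechanism also appears here. Our proofs use exponential drift arguments [15], change of measure [11], and curve selection as in [16].

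*Contributions:* Under Assumptions 1–3 below and for small stepsizes, we prove the following.

- We give matching bounds on the failure exponent (Theorem 1). For noise level $1\le\sigma\le\eta^{-1/6}$, it is of order $H_\star/(\eta\sigma^2)$, where $H_\star$ is an explicit effective barrier height that never exceeds $\eta^{-1/3}$.
- We show that, when stabilizing sets differ, dropout or independent spherical projections reduce $H_\star$ to a quantity independent of $\eta$. The scheme SyncFedLQR avoids this reduction, even with one scalar per agent and round.
- For lossless full gradients, we bound the leading constant explicitly and determine it for scalar plants (Theorem 2). In the scalar case, a fleet of $M$ identical agents contributes a factor $M$ to the exponent, while a fleet with distinct stability limits contributes only $M^{1/3}$.

*Outline:* Section II states the model, Section III describes the encodings, and Section IV presents SyncFedLQR. Section V contains the results, and Section VI concludes. Proofs are in the appendix.

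*Notation:* We write $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_*$ for the Euclidean (Frobenius), spectral, and nuclear norms. Gains $K\in\mathbb R^{n_u\times n_x}$ are identified with vectors in $\mathbb R^d$, $d=n_un_x$. The positive constants $c,C$ may change between lines. They may depend on the fleet, the initial gain, the scheme and its packet counts, and the parameters $\varepsilon,\bar p,p_0$ introduced below. They do not depend on $\eta,\sigma,p_{\rm drop},Y$, or $T$.

## II. Problem Formulation and Objective

Agent $n\in[M]$ has dynamics $x_{k+1}=A^{(n)}x_k+B^{(n)}u_k$ and an initial state with second moment $\Sigma_0$. Under $u_k=-Kx_k$, its cost and the fleet-average cost are
$$
J^{(n)}(K)=\mathbb E\sum_{k\ge0}\big(x_k^\top Qx_k+u_k^\top Ru_k\big),\qquad J(K)=\frac1M\sum_{n=1}^MJ^{(n)}(K).
$$
Let $\mathcal S^{(n)}$ be the set of gains for which $A^{(n)}-B^{(n)}K$ is Schur stable, and let $\mathcal S=\bigcap_n\mathcal S^{(n)}$.

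**Assumption 1 (Fleet).** $Q,R,\Sigma_0\succ0$, some $B^{(n)}$ is nonzero, and the initial gain $K_0$ lies in $\mathcal S$. □

Each $J^{(n)}$ is rational on $\mathcal S^{(n)}$ and infinite outside it. It diverges at the boundary and at infinity [3, Lemma 3.7]. We denote by $\mathcal S_0$ the connected component of $\mathcal S$ containing $K_0$. No similarity is assumed, so $J$ may have several local minima.

In round $t$, the server broadcasts $K_t$ reliably. Agent $n$ forms an estimate $\tilde g_{t,n}$ of its gradient and sends messages about it. The server decodes a direction $\widehat g_t$ and sets
$$
K_{t+1}=K_t-\eta\,\widehat g_t .
$$

**Assumption 2 (Local estimates).** There is a fixed $\varepsilon\ge0$ with the following property. In each round before stability is lost, with conditional probability at least $1-e^{-1/\eta^2}$ given the past,
$$
\|\tilde g_{t,n}-\nabla J^{(n)}(K_t)\|\le\varepsilon\quad\text{for all $n$ with }J^{(n)}(K_t)\le\eta^{-2}.\qquad\square
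$$

The errors may be biased, and $\varepsilon$ need not be small. Exact gradients satisfy the assumption. For bounded initial states, so do standard zeroth-order estimators whose number and length of rollouts are polynomial in $1/\eta$ [2], [5].

**Assumption 3 (Uplink).** Packets are lost independently with probability $p_{\rm drop}\in[0,\bar p]$, where $\bar p<1$ is fixed. A delivered real number $r$ is received as $\operatorname{sat}_Y(r)+\sigma w$. Here $\operatorname{sat}_Y$ clips to $[-Y,Y]$, with $Y=\infty$ allowed, and $w$ is standard Gaussian. Noises, losses, and encoding directions are mutually independent, and independent of the past and the current estimates. □

We call $\operatorname{sat}_Y(r)$ the *payload*. For $Y=\infty$, this is the channel of [1] with Gaussian noise. Our objective is to determine
$$
p_{\rm fail}(T):=\mathbb P\big(K_t\notin\mathcal S\text{ for some }t\le T\big).
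$$

## III. Scalar Message Constructions

Call a random direction $v$ *isotropic* if $\mathbb E[vv^\top]=I$ and $\|v\|^2=d$. Call it *spherical* if it is uniform on the sphere of radius $\sqrt d$. We consider the following encodings from [1], with a fixed $N\ge1$, and also allow a common seed.

**Definition 1 (Averaging schemes).**

1. *Full gradients:* each agent sends $\tilde g_{t,n}$ in each of $N$ packets.
2. *Coordinates:* each agent sends each coordinate of $\tilde g_{t,n}$ in $N$ separate packets.
3. *Projections:* each agent sends $v^\top\tilde g_{t,n}$ for $N$ independent isotropic directions $v$, one per packet. The directions are generated either from *independent seeds*, as in [1], or from a *common seed*. A received value $y$ is decoded as $yv$.

The server averages the decoded packets of each agent and then averages over the agents it has heard. For coordinates, this is done entry by entry. An empty average is zero. □

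Number the $m$ scalars sent by the fleet in one round, and let scalar $j$ come from agent $n_j$. Every scheme has the form
$$
\widehat g_t=\sum_{j=1}^mc_j\big(\operatorname{sat}_Y(v_j^\top\tilde g_{t,n_j})+\sigma w_j\big)v_j,\qquad c_j\in\{0\}\cup[\tfrac1m,1],\quad\|v_j\|^2\le d. \tag{1}
$$
The weights $c_j$ are determined by the losses. In the first two schemes, the $v_j$ are coordinate vectors. Define
$$
W_n:=\sum_{j:\,n_j=n}c_jv_jv_j^\top,\qquad W:=\sum_nW_n .
$$
By symmetry among the agents,
$$
\mathbb E[W_n]=\frac{\pi}{M}I,\qquad 0\preceq W\preceq md\,I, \tag{2}
$$
for a number $\pi\in(0,1]$ that is bounded below uniformly in $p_{\rm drop}\le\bar p$.

## IV. SyncFedLQR: Synchronized Scalar Federated LQR

Near the boundary of $\mathcal S$, only the agents close to instability report large gradients. If their messages are absent, noise on the other messages can still move the gain outward. The following scheme moves along a direction only after every agent has reported on it.

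**Algorithm 1 (SyncFedLQR, round $t$).**

1. The server broadcasts $K_t$ and one seed, which generates independent isotropic directions $v_1,\dots,v_N$.
2. Agent $n$ sends each number $v_s^\top\tilde g_{t,n}$ in $N'$ separate packets.
3. The server keeps index $s$ if at least one copy has arrived from every agent. It averages the copies of each agent, and then averages over agents, to obtain $\bar y_s$.
4. The server sets $K_{t+1}=K_t-\frac\eta N\sum_{s\text{ kept}}\bar y_sv_s$.

This scheme satisfies (1) and (2) with $\pi=(1-p_{\rm drop}^{N'})^M$. Moreover, $W_1=\dots=W_M$ in every round. Our results allow $N=N'=1$. Taking $N'\ge\log(2M)/\log(1/p_{\rm drop})$ gives $\pi\ge\frac12$, so synchronization then reduces the mean step by at most one half.

## V. Stability Analysis

### A. Properties of the Costs

We need information about $J$ on all of $\mathcal S$, beyond any fixed sublevel set. The three lemmas below use only Assumption 1. Put
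$$
\mu_0:=\lambda_{\min}(\Sigma_0),\quad q_0:=\lambda_{\min}(Q),\quad \bar B:=\max_n\|B^{(n)}\|_2,\quad \gamma:=\frac{2M\bar B}{\mu_0q_0}.
$$

**Lemma 1 (Growth of derivatives).** On $\mathcal S$,
$$
\|\nabla J^{(n)}\|\le C\,(J^{(n)})^2,\qquad\|\nabla^2J\|_2\le2\gamma^2J^3+CJ^2 .
$$
For identical agents, the factor $M$ in $\gamma$ can be omitted. □

**Lemma 2 (Gradient domination at high cost).** There are $\mu,H_0>0$ such that $\|\nabla J(K)\|^2\ge\mu J(K)$ whenever $H_0\le J(K)<\infty$. □

**Definition 2 (Regular boundary point).** A point $K_b\in\partial\mathcal S_0$ is *regular* if there are an open ball $U$ centered at $K_b$ and an analytic function $f$ on $U$ such that:

- $f(K_b)=0$, and $\nu:=\nabla f(K_b)$ is a unit vector;
- $\mathcal S\cap U=\mathcal S_0\cap U=\{K\in U:f(K)>0\}$;
- each $fJ^{(n)}$ extends analytically to $U$, and the *residue* $a:=(fJ)(K_b)$ is positive. □

Thus $J\approx a/s$ at distance $s$ from the boundary near a regular point.

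**Lemma 3 (Existence of regular points).** A regular boundary point exists. If the sets $\mathcal S^{(n)}$ are not all equal, then some regular boundary point lies in $\mathcal S^{(n_0)}$ for some agent $n_0$. □

### B. The Failure Probability

The effect of the encoding is summarized by one number. It measures how unlikely it is that the agents near instability are effectively silenced in a round.

**Definition 3 (Protection level $L$).**

(a) $L=\infty$ for SyncFedLQR with any fleet, and for any averaging scheme with identical agents.

In the other two cases, the sets $\mathcal S^{(n)}$ are assumed not all equal.

(b) $L=1+\log(1/p_{\rm drop})$ for full gradients, coordinates, and projections with a common seed. This gives $L=\infty$ when $p_{\rm drop}=0$.

(c) $L=1$ for projections with independent seeds, provided that either the directions are spherical and $d\ge2$, or $p_{\rm drop}\ge p_0$ for a fixed $p_0>0$. □

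**Theorem 1 (Failure exponent).** Let Assumptions 1–3 hold, in one of the cases of Definition 3. Define
$$
H_\star:=\min\Big\{\eta^{-1/3},\ (\sigma^2L)^{1/4},\ \sqrt Y\Big\},\qquad\mathcal E:=\frac{H_\star}{\eta\sigma^2}.
$$
There are constants $\eta_0,Y_0,c,C>0$ such that
$$
e^{-C\mathcal E}\ \le\ p_{\rm fail}(T)\ \le\ T\,e^{-c\mathcal E} \tag{3}
$$
whenever $\eta\le\eta_0$, $1\le\sigma\le\eta^{-1/6}$, $Y\ge Y_0$, and $T\ge C/\eta$. □

Any other fixed positive lower limit on $\sigma$ can be used, by rescaling the costs. Since $\mathcal E\ge\eta^{-2/3}$ in this range, the factor $T$ is negligible for polynomial horizons.

The following picture explains the formula. Noise can carry the gain slowly to distance $s$ from the boundary, at a cost in log-probability of order $1/(\eta\sigma^2s)$. The remaining distance can be covered in three ways.

1. *One large noise increment* costs $s^2/(\eta\sigma)^2$. The two costs balance at $s=\eta^{1/3}$.
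2. *A run of silenced rounds*, each moving the gain by $\eta\sigma\sqrt L$, costs $s\sqrt L/(\eta\sigma)$. The balance is at $s=(\sigma^2L)^{-1/4}$.
3. *Saturation* caps the repelling force $1/s^2$ once $s\le Y^{-1/2}$.

Theorem 1 shows that no other route is cheaper by more than a constant factor. This includes routes through corners, cusps, and unbounded parts of $\mathcal S$.

**Corollary 1 (Critical stepsize).** In the range of Theorem 1, let $0<\delta<1$, $T\le1/\delta$, $\ell_\delta:=\log(1/\delta)$, and
$$
\eta_\delta:=\min\Big\{\frac1{\sigma^{3/2}\ell_\delta^{3/4}},\ \frac{L^{1/4}}{\sigma^{3/2}\ell_\delta},\ \frac{\sqrt Y}{\sigma^2\ell_\delta}\Big\}.
$$
Then $p_{\rm fail}(T)\le\delta$ if $\eta\le c\,\eta_\delta$, and $p_{\rm fail}(T)>\delta$ if $\eta\ge C\eta_\delta$. □

This follows from (3), because $\mathcal E=\ell_\delta$ at $\eta=\eta_\delta$ and $\eta\mathcal E$ is nonincreasing in $\eta$.

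### C. The Leading Constant

Near a regular point, the distance to the boundary in units of $(a\eta)^{1/3}$ approximately follows $x\mapsto x+x^{-2}$, whatever the plant. Define the least noise energy that drives this recursion to zero:
$$
\kappa_r:=\inf\ \frac12\sum_{i=0}^{k-1}\big(x_{i+1}-x_i-x_i^{-2}\big)^2,\qquad\kappa:=\lim_{r\to\infty}\kappa_r . \tag{4}
$$
The infimum is over $k\ge1$ and sequences with $x_0\ge r$, $x_0,\dots,x_{k-1}>0$, and $x_k\le0$. It is nondecreasing in $r$. Let $a_\star$ be the infimum of the residues over all regular boundary points.

**Theorem 2 (Explicit constants).** Let Assumptions 1–3 hold. Consider full-gradient transmission with $p_{\rm drop}=0$, $Y=\infty$, and fixed $\sigma\ge1$. Let $\eta\to0$ with $\eta T\to\infty$ and $\log T=o(\eta^{-4/3})$, and put
$$
I_\eta:=\frac{\sigma^2\eta^{4/3}}{MN}\log\frac1{p_{\rm fail}(T)} .
$$
Then $3.12<\kappa<3.14$, and
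$$
\tfrac32(2\gamma)^{-2/3}\ \le\ \liminf I_\eta\ \le\ \limsup I_\eta\ \le\ \kappa\,a_\star^{2/3}. \tag{5}
$$
If $n_x=n_u=1$, then $I_\eta\to\kappa\,a_\star^{2/3}$. □

The left side of (5) involves neither the matrices $A^{(n)}$, nor $K_0$, nor the dimension. These affect only how small $\eta$ must be.

For scalar plants, $\mathcal S$ is an interval. The residue at an endpoint $K_b$ is
$$
a=\frac1M\sum_{n:\,|A^{(n)}-B^{(n)}K_b|=1}\frac{\Sigma_0\,(Q+RK_b^2)}{2|B^{(n)}|}.
$$
For identical agents, all $M$ terms are present, and the exponent $MN\kappa a_\star^{2/3}/(\sigma^2\eta^{4/3})$ is proportional to $M$. If each endpoint is set by a single agent, the factor $M$ becomes $M^{1/3}$. The plant $A=B=1$ has $a_\star=1/\gamma$, so the numerical constant on the left of (5) cannot be improved by more than a factor $3.4$.

### D. Discussion of the Guarantees

**Remark 1 (Fixed rollout budgets).** Suppose that the initial states are bounded and that the rollout length, smoothing radius, and batch size do not depend on $\eta$. The estimates are then bounded on bounded sets of gains. The proof of Lemma 5(b) with $s=s_0$ uses only this bound and gives $p_{\rm fail}(T)\ge e^{-C/(\eta\sigma^2)}$. Hence the four-thirds law requires the oracle to improve as $\eta$ decreases, as it does in Assumption 2. □

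**Remark 2 (Scope).** Our range of parameters is one in which failure is rare. We do not locate the transitions at moderate failure probability observed in [1], and we do not claim that failure becomes likely by time $e^{C\mathcal E}$. The constants in (3) depend on the encoding and its packet counts, so (3) is compatible with the constant-factor noise advantage of projections found in [1]. Averaging schemes for distinct plants that all have the same stabilizing set are not classified. □

*Answers to the research questions.* *RQ1.* In the range of Theorem 1 and for polynomial horizons, $\log(1/p_{\rm fail})$ is of order $H_\star/(\eta\sigma^2)$. *RQ2.* On a fixed channel, this order is $\eta^{-4/3}$ if $L=Y=\infty$, and $\eta^{-1}$ otherwise. In particular, when stabilizing sets differ, no fixed amount of redundancy restores the four-thirds law for an averaging scheme on a lossy link. *RQ3.* SyncFedLQR has the same order of failure exponent as lossless full-gradient transmission, for every fleet and every fixed dropout rate below one.

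## VI. Conclusion

We determined the order of the small-stepsize failure exponent of federated LQR under Gaussian uplink noise and gradient estimates of bounded error. The infinite cost barrier acts as a finite one, whose height is limited by discretization, silenced agents, and saturation. Synchronizing the agents' messages removes the second limit. The exact constant for multivariable plants and the range $\sigma>\eta^{-1/6}$ remain open.

## References

[1] M. Rostami, S. Talebi, and S. S. Kia, "Resilient federated LQR over noisy and lossy uplinks via scalar communication," arXiv:2611.23913, 2026.

[2] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. ICML*, 2018.

[3] J. Bu, A. Mesbahi, M. Fazel, and M. Mesbahi, "LQR through the lens of first order methods: Discrete-time case," arXiv:1907.08921, 2019.

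[4] D. Malik, A. Pananjady, K. Bhatia, K. Khamaru, P. L. Bartlett, and M. J. Wainwright, "Derivative-free methods for policy optimization: Guarantees for linear quadratic systems," *J. Mach. Learn. Res.*, vol. 21, 2020.

[5] H. Wang, L. F. Toso, A. Mitra, and J. Anderson, "Model-free learning with heterogeneous dynamical systems: A federated LQR approach," arXiv:2308.11743, 2023.

[6] Y. Li and C. Xie, "(Cheap) stochastic policy gradient converges with high probability for linear quadratic regulator," arXiv:2609.19712, 2026.

[7] T. Fujinami, B. D. Lee, N. Matni, and G. J. Pappas, "Policy gradient for LQR with domain randomization," arXiv:2503.24371, 2025.

[8] A. Nguyen-Le and N. Matni, "On globally optimal stochastic policy gradient methods for domain randomized LQR synthesis," arXiv:2603.14197, 2026.

[9] L. Ye, A. Mitra, and V. Gupta, "Model-free learning for the linear quadratic regulator over rate-limited channels," arXiv:2401.01258, 2024.

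[10] L. Cui, Z.-P. Jiang, and E. D. Sontag, "Small-disturbance input-to-state stability of perturbed gradient flows: Applications to LQR problem," *Syst. Control Lett.*, vol. 188, 2024.

[11] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.

[12] Y. Kifer, "A discrete-time version of the Wentzell–Freidlin theory," *Ann. Probab.*, vol. 18, 1990.

[13] G. O. Roberts and R. L. Tweedie, "Exponential convergence of Langevin distributions and their discrete approximations," *Bernoulli*, vol. 2, 1996.

[14] M. Hutzenthaler, A. Jentzen, and P. E. Kloeden, "Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients," *Proc. R. Soc. A*, vol. 467, 2011.

[15] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.

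[16] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, 1998.

[17] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

## Appendix

### A. Conventions

Let $\mathcal F_t$ contain the past, $K_t$, and the estimates $\tilde g_{t,n}$. After a failure, set all estimates to zero, so that the process remains defined.

We may assume that the accuracy bound of Assumption 2 holds surely before failure. Indeed, replacing each offending estimate by the exact gradient changes $p_{\rm fail}(T)$ by at most $Te^{-1/\eta^2}$. This term is absorbed in our upper bounds. Our lower bounds are proved at a time $T\le C/\eta$, where it is negligible, and extend to larger $T$ by monotonicity.

We use four standard facts about semialgebraic sets; see [17].

- A semialgebraic family of nonempty sets has a semialgebraic selection.
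- A semialgebraic function of one variable is eventually $C^1$ and monotone.
- If all nonempty fibers of a semialgebraic map have dimension at least (at most) $k$, then the dimension of its domain is at least (at most) that of its image plus $k$.
- A closed semialgebraic set of dimension at most $d-2$ does not disconnect a connected open subset of $\mathbb R^d$.

### B. Proof of Lemma 1

Fix one agent and omit its index. Put $F=A-BK$ and $Q_K=Q+K^\top RK$, and define
$$
\mathcal L(X)=\sum_{k\ge0}F^kX(F^k)^\top,\qquad\Sigma=\mathcal L(\Sigma_0),\qquad P=\sum_{k\ge0}(F^k)^\top Q_KF^k .
$$
Then $J=\operatorname{tr}(P\Sigma_0)=\operatorname{tr}(Q_K\Sigma)$. Hence $\|P\|_2\le J/\mu_0$, $\operatorname{tr}\Sigma\le J/q_0$, and $J\ge\mu_0q_0$.

For $X\succeq0$, we have $F\mathcal L(X)F^\top\preceq\mathcal L(X)$. Therefore
$$
\|F\mathcal L(X)\|_*\le\|F\mathcal L(X)^{1/2}\|\,\|\mathcal L(X)^{1/2}\|\le\operatorname{tr}\mathcal L(X)\le\operatorname{tr}(PX)/q_0 .
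$$
In particular, $\|F\Sigma\|_*\le J/q_0$. Splitting a symmetric $X$ into its positive and negative parts gives $\|F\mathcal L(X)\|_*\le J\|X\|_*/(\mu_0q_0)$.

Differentiate in a unit direction $\Delta$, so that $\dot F=-B\Delta$. Then $\dot\Sigma=\mathcal L(X_1)$ and $\ddot\Sigma=\mathcal L(X_2)$, where
$$
X_1=\dot F\Sigma F^\top+F\Sigma\dot F^\top,\qquad X_2=2\big(\dot F\dot\Sigma F^\top+F\dot\Sigma\dot F^\top+\dot F\Sigma\dot F^\top\big).
$$
The bounds above give
$$
\|X_1\|_*\le\frac{2\bar BJ}{q_0},\qquad\|X_2\|_*\le\frac{8\bar B^2J^2}{\mu_0q_0^2}+CJ .
$$
Also, $\pm\dot Q_K\preceq K^\top RK+\Delta^\top R\Delta\preceq CQ_K$ and $0\preceq\ddot Q_K\preceq CQ_K$. Consequently,
$$
|\dot J|=|\operatorname{tr}(PX_1)+\operatorname{tr}(\dot Q_K\Sigma)|\le CJ^2,
$$
$$
|\ddot J|=\big|\operatorname{tr}(PX_2)+2\operatorname{tr}(\dot Q_K\mathcal L(X_1))+\operatorname{tr}(\ddot Q_K\Sigma)\big|\le\frac{8\bar B^2J^3}{\mu_0^2q_0^2}+CJ^2 .
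$$
Average over the agents and use $\frac1M\sum_n(J^{(n)})^3\le M^2J^3$. For identical agents, this last step is unnecessary. ∎

### C. Proof of Lemma 2

Suppose the claim is false. Then the semialgebraic set
$$
\{K\in\mathcal S:\ J(K)\ge h,\ \|\nabla J(K)\|^2\le J(K)/h\}
$$
is nonempty for every $h\ge1$. Select a point $K(h)$ from it semialgebraically. For all large $h_1$, the coordinates of $K(h)$ are $C^1$ and monotone on $[h_1,\infty)$. Along this curve,
$$
\Big|\frac{d}{dh}\sqrt{J(K(h))}\Big|\le\frac{\|K'(h)\|}{2\sqrt{h_1}} .
$$
By monotonicity, the length of the curve on $[h_1,h]$ is at most $\sqrt d\,\|K(h)-K(h_1)\|$. Since $J(K)\ge\mu_0\lambda_{\min}(R)\|K\|^2$, integration gives
$$
\sqrt{J(K(h))}-\sqrt{J(K(h_1))}\le\frac C{\sqrt{h_1}}\Big(\sqrt{J(K(h))}+\sqrt{J(K(h_1))}\Big).
$$
For $h_1>4C^2$, this bounds $J(K(h))$ uniformly in $h$, contradicting $J(K(h))\ge h$. ∎

### D. Proof of Lemma 3

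Every pair $(A,B)=(A^{(n)},B^{(n)})$ is stabilizable. Thus $[A-\lambda I,\ -B]$ has full row rank for $|\lambda|=1$.

*Step 1 (multiple eigenvalues).* Let $\mathcal Z$ be the closed semialgebraic set of gains for which some agent has a multiple closed-loop eigenvalue of modulus one. We show that $\dim\mathcal Z\le d-2$.

Fix the agent and let $\lambda$ be such an eigenvalue of $F=A-BK$. Put $k=1$ if $\lambda$ is real, and $k=2$ otherwise. There are independent vectors $x_1,x_2$, real when $k=1$, with
$$
(F-\lambda I)x_1=0,\qquad(F-\lambda I)x_2=\beta x_1,\qquad\beta\in\{0,1\}.
$$
For fixed $k$ and $\beta$, count the real dimension of the set of tuples $(\lambda,x_1,x_2,K)$.

- The eigenvalue $\lambda$ contributes $k-1$.
- By the rank condition, the two pairs $(x_i,Kx_i)$ contribute at most $2kn_u$.
- These pairs prescribe $K$ on a real subspace of dimension $2k$, leaving $d-2kn_u$.

The total is at most $d+k-1$. Each gain arises from at least a $2k$-dimensional family of tuples, obtained by replacing $(x_1,x_2)$ with $(\alpha x_1,\alpha x_2+\alpha'x_1)$, $\alpha\ne0$. The gains therefore form a set of dimension at most $d-k-1\le d-2$.

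*Step 2 (strict instability).* Every gain outside $\mathcal S^{(n)}$ is a limit of gains with closed-loop spectral radius greater than one. To see this, let $l$ be a left eigenvector for an eigenvalue $\lambda$ of modulus one. Some column $b$ of $B$ has $l^*b\ne0$. Then $\lambda$ is an eigenvalue of $F$ on the controllable subspace of $(F,b)$. By single-input pole placement, an arbitrarily small change in one row of $K$ moves $\lambda$ outside the unit disk.

*Step 3 (choice of the point).* We choose a connected open set $\Omega\supsetneq\mathcal S_0$. In general, take $\Omega=\mathbb R^d$. The inclusion is strict because $\operatorname{tr}(A^{(n)}-B^{(n)}K)$ is unbounded for some $n$.

If the stabilizing sets are not all equal, take instead $\Omega=\mathcal S^{(n_0)}\ne\mathcal S_0$. This set is connected, being the image under $(X,V)\mapsto VX^{-1}$ of the convex set
$$
\Big\{(X,V):\ \begin{bmatrix}X&AX-BV\\(AX-BV)^\top&X\end{bmatrix}\succ0\Big\}.
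$$
In both cases $\Omega$ meets $\partial\mathcal S_0$, which is disjoint from $\mathcal S$. By Step 2, $\Omega$ contains a nonempty open set disjoint from $\mathcal S$. The connected set $\Omega\setminus\mathcal Z$ meets both that open set and $\mathcal S_0$, so it meets $\partial\mathcal S_0$.

Choose $K_b\in(\Omega\setminus\mathcal Z)\cap\partial\mathcal S_0$ to minimize the number of closed-loop eigenvalues of modulus one, counted over all agents. These eigenvalues are simple and extend to analytic functions $\lambda_j(K)$. All other eigenvalues lie inside the unit disk.

*Step 4 (local form).* Put $f_j=1-|\lambda_j|^2$. With left and right eigenvectors $l,x$, the derivative of $\lambda_j$ in direction $\Delta$ is $-l^*B\Delta x/(l^*x)$, and $l^*B\ne0$. For nonreal $\lambda_j$, the vector $\Delta x$ ranges over all of $\mathbb C^{n_u}$ as $\Delta$ ranges over real matrices. Hence $\nabla f_j(K_b)\ne0$ in both the real and the nonreal case.

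On a small ball $U$ centered at $K_b$, membership in $\mathcal S$ means that all $f_j$ are positive. By minimality, all $f_j$ vanish on $\partial\mathcal S_0\cap U$. Each set $\{f_j>0\}\cap U$ is connected, meets $\mathcal S_0$, and avoids $\partial\mathcal S_0$. It therefore equals both $\mathcal S_0\cap U$ and $\mathcal S\cap U$. With $f:=f_1/\|\nabla f_1(K_b)\|$, every ratio $f_j/f$ is then analytic and positive near $K_b$.

Finally, let $\Pi_j$ be the spectral projector of $\lambda_j$. Summing the geometric series in the cost gives
$$
J^{(n)}=\sum_{j\text{ of agent }n}\frac{\operatorname{tr}(Q_K\Pi_j\Sigma_0\Pi_j^*)}{f_j}+\text{an analytic function}.
$$
The cross terms are analytic because $\lambda_i\bar\lambda_j\ne1$ for distinct eigenvalues of one agent. Every numerator is positive, so $K_b$ is regular. ∎

### E. Proof of the Upper Bound in Theorem 1

**Lemma 4 (Exponential drift).** Let $J(K_0)\le H'<H$ and $\beta>0$. Suppose that $\|\nabla^2J\|_2\le\Gamma$ on $\{J\le H\}$, and put
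$$
Z_t:=-\eta\,\nabla J(K_t)^\top\widehat g_t+\tfrac12\Gamma\eta^2\|\widehat g_t\|^2 .
$$
Assume that, until $J$ first reaches or exceeds $H$, we have $\mathbb E[e^{\beta Z_t}|\mathcal F_t]\le C_*$ always, and $\mathbb E[e^{\beta Z_t}|\mathcal F_t]\le1$ when $J(K_t)\ge H'$. Then
$$
p_{\rm fail}(T)\le(1+C_*T)\,e^{-\beta(H-H')} .
$$

*Proof.* If $J(K_t)<H$, then $\min\{J(K_{t+1}),H\}\le J(K_t)+Z_t$. When the segment from $K_t$ to $K_{t+1}$ stays below level $H$, this is Taylor's inequality. Otherwise, the segment first meets that level at a fraction $\theta\in(0,1]$ of its length. Taylor's inequality then gives $0<H-J(K_t)\le\theta Z_t\le Z_t$.

Let $V_t=\exp(\beta\min\{J(K_t),H\})$, stopped when $J\ge H$. We obtain $\mathbb E[V_{t+1}|\mathcal F_t]\le V_t+C_*e^{\beta H'}$. Failure by time $T$ implies $V_T=e^{\beta H}$, so Markov's inequality gives the claim. ∎

We choose constants in this order: $H_1\ge\max\{1,H_0,J(K_0)\}$ large, then $c_1$ small, then $\lambda$ small. Set
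$$
H=\min\big\{c_1\eta^{-1/3},\ 2H_1(\sigma^2L)^{1/4},\ c_1\sqrt Y\big\},\qquad H'=\frac H2,\qquad\beta=\frac\lambda{\eta\sigma^2}.
$$
For small $\eta_0$ and large $Y_0$, we have $H\ge2H_1$. Below, $c$ and $C$ do not depend on $H_1,c_1,\lambda$, while $C'$ may depend on $H_1$.

Suppose $J(K_t)<H$. By Lemma 1, all local gradients and transmitted numbers are bounded by $CH^2$. There is thus no saturation if $c_1$ is small. We may take $\Gamma=CH^3$. The number $\vartheta:=\frac32\Gamma\eta$ satisfies
$$
\vartheta\le Cc_1^3,\qquad\vartheta\sigma^2\le Cc_1^2H, \tag{6}
$$
where the second bound uses $\sigma\le\eta^{-1/6}$.

*Step 1 (decomposition).* Condition on $\mathcal F_t$, put $g=\nabla J(K_t)$, and write $\widehat g_t=Wg+D+e+\sigma\zeta$, where
$$
D=\sum_nW_n\big(\nabla J^{(n)}-g\big),\qquad e=\sum_nW_n\big(\tilde g_{t,n}-\nabla J^{(n)}\big),\qquad\zeta=\sum_jc_jw_jv_j .
$$
By (2), $\mathbb E D=0$. Moreover,
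$$
\mathbb P(D\ne0)\le Ce^{-L}. \tag{7}
$$
Indeed, $D=0$ in case (a). In case (b), $D=0$ whenever no packet is lost. In case (c), the bound is trivial.

Put $u=\|g\|^2/\sigma^2$ and $\alpha=g^\top Wg/\sigma^2$. Then $0\le\alpha\le mdu$ and $\mathbb E\alpha=\pi u$.

*Step 2 (channel noise).* Condition also on the directions and losses. We have
$$
|g^\top e|\le\tfrac14g^\top Wg+md\varepsilon^2,\qquad\|e\|\le md\varepsilon,\qquad\|Wg\|^2\le md\,g^\top Wg .
$$
The Gaussian variable $g^\top\zeta$ has variance at most $g^\top Wg$, and $\mathbb E\|\zeta\|^2\le md$. By the Cauchy–Schwarz inequality, for small $\lambda\vartheta$,
$$
\mathbb E_w\exp\Big(-\frac\lambda\sigma g^\top\zeta+\lambda\vartheta\|\zeta\|^2\Big)\le\exp(\lambda^2\alpha+C\lambda\vartheta).
$$
Now use $\|\widehat g_t\|^2\le3(2\|Wg\|^2+2\|D\|^2+\|e\|^2+\sigma^2\|\zeta\|^2)$. If $\lambda\le\frac18$ and $2md\vartheta\le\frac18$, then
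$$
\log\mathbb E_we^{\beta Z_t}\le\frac\lambda2(X-\alpha)+C\lambda(\vartheta+\sigma^{-2}),\qquad X:=\frac{-2g^\top D+4\vartheta\|D\|^2}{\sigma^2}. \tag{8}
$$

*Step 3 (directions and losses).* By convexity of the exponential,
$$
\mathbb E e^{-\lambda\alpha}\le1-\frac\pi{md}\big(1-e^{-\lambda mdu}\big)\le1-c\min\{1,\lambda u\}.
$$
If $L=\infty$, then $X=0$. Otherwise, $\|g\|$ and $\|D\|$ are at most $CH^2\le C'\sigma\sqrt L$. It follows that
$$
|X|\le C'L,\qquad X^2\le C'L^2\big(\min\{1,u\}+\vartheta\big).
$$
By (7) and $\mathbb ED=0$, we also have $\mathbb EX\le C'\vartheta$. Apply $e^x\le1+x+x^2e^{|x|}$ and (7), with $\lambda$ so small that $\lambda|X|\le L/2$. Since $L^2e^{-L/2}$ is bounded,
$$
\mathbb E e^{\lambda X}\le1+C'\lambda\vartheta+C'\lambda^2\min\{1,u\}.
$$
Applying the Cauchy–Schwarz inequality to the exponential of (8) gives, with $c\le1$,
$$
\log\mathbb E[e^{\beta Z_t}|\mathcal F_t]\le\lambda(C'\vartheta+C\sigma^{-2})+C'\lambda^2\min\{1,u\}-c\min\{1,\lambda u\}. \tag{9}
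$$

*Step 4 (choice of constants).* If $J(K_t)\ge H/2$, Lemma 2 gives $u\ge\mu H/(2\sigma^2)\ge\mu H_1/\sigma^2$. Choose $H_1$ so that $C\sigma^{-2}\le cu/4$ in this case. By (6), choose $c_1$ so that also $C'\vartheta\le cu/4$. Finally, choose $\lambda$ so that $\lambda(C'+C)\le c/2$.

When $J(K_t)\ge H/2$, each positive term of (9) is then at most $\frac c2\min\{1,\lambda u\}$, so the right side is nonpositive. For every $J(K_t)<H$, the right side is at most $1$. Lemma 4 gives
$$
p_{\rm fail}(T)\le(1+3T)\exp\Big(-\frac{\lambda H}{2\eta\sigma^2}\Big).
$$
The level $H$ is at least a constant multiple of $H_\star$, and $\mathcal E\ge\eta^{-2/3}$ absorbs the constant prefactor. ∎

### F. Proof of the Lower Bound in Theorem 1

Fix a regular point $K_b$, with $U,f,\nu$ as in Definition 2. Let $C_2\ge8$ be the constant of Lemma 6 below, which depends only on $m$ and $d$. Shrink $U$ so that $\|\nabla f-\nu\|\le1/C_2$ on $U$ and
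$$
J^{(n)}\le C/f,\qquad\|\nabla J^{(n)}\|\le C/f^2\qquad\text{on }\mathcal S\cap U. \tag{10}
$$
Let $4s_0\le1$ be the radius of $U$. For $s\le s_0$, we have $s/4\le f\le2s$ within distance $s/2$ of $K_b+s\nu$. Likewise, $f<0$ within distance $s/2$ of $K_b-s\nu$.

**Lemma 5 (Steering).** There is a constant $C_1$ such that the following holds for small $\eta$, $1\le\sigma\le\eta^{-1/6}$, and $C_1\eta^{1/3}\le s\le s_0$.

(a) For some $T_1\le C/\eta$, with probability at least $e^{-C/(\eta\sigma^2s)}$, no failure occurs up to $T_1$ and
$$
\|K_{T_1}-K_b-s\nu\|\le\rho:=C\sqrt{\eta\sigma^2+\eta/s}\le s/2 .
$$

(b) If $Y\le s^{-2}$, then $p_{\rm fail}(C/\eta)\ge e^{-C/(\eta\sigma^2s)}$.

*Proof.* (a) We define waypoints $\bar K_0=K_0,\dots,\bar K_{T_1}=K_b+s\nu$. First follow a fixed polygonal path in $\mathcal S_0$ from $K_0$ to $K_b+s_0\nu$, using at most $C/\eta$ steps of length at most $\eta$. Put $s_t=s_0$ on this part. Then take $\bar K_t=K_b+s_t\nu$ with $s_{t+1}=\max\{s,\ s_t-\eta/s_t^2\}$.

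Except for the last step, the second part satisfies $s_t^{-4}\le\eta^{-1}\int_{s_{t+1}}^{s_t}z^{-2}dz$. Since $s^3\ge\eta$,
$$
T_1\le\frac C\eta,\qquad\sum_{t<T_1}s_t^{-4}\le\frac C{\eta s}. \tag{11}
$$
Our assumptions give $\eta\sigma^2+\eta/s\le2\eta^{2/3}$. Hence $\rho\le s/2$ for large $C_1$, and $\rho\to0$ with $\eta$. As long as $\|K_t-\bar K_t\|\le\rho$, the gain is therefore stabilizing, and by (10) all payloads are bounded by $C/s_t^2$.

Define a measure $\mathbb Q$ by changing only the noise, and only until time $T_1$ or the first exit from this tube. Put
$$
z_t=-\frac1\pi\Big(\frac{\bar K_{t+1}-\bar K_t}\eta+\mathbb E_{\mathbb P}[\widehat g_t|\mathcal F_t]\Big),\qquad\|z_t\|\le\frac C{s_t^2}.
$$
Given the directions and losses, let $w_j$ have mean $v_j^\top z_t/\sigma$ under $\mathbb Q$. This adds $Wz_t$ to $\widehat g_t$. By (2), the stopped process $K_t-\bar K_t$ is a $\mathbb Q$-martingale. By (11), its total variance is at most
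$$
C\eta^2\sum_{t<T_1}(\sigma^2+s_t^{-4})\le C(\eta\sigma^2+\eta/s).
$$
Choose the constant in $\rho$ so that this is at most $\rho^2/2$. By Doob's inequality, the event $G$ of staying in the tube has $\mathbb Q(G)\ge\frac12$.

The chain rule for relative entropy and (11) give $\mathrm{KL}(\mathbb Q\|\mathbb P)\le C/(\eta\sigma^2s)$. By data processing,
$$
\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(G)\log\frac1{\mathbb P(G)}-\log2 .
$$
Since $\eta\sigma^2s\le1$, this proves (a).

(b) Continue the waypoints to $K_b-s\nu$, with $s_t=s$ and steps of length $\eta/s^2$, the last possibly shorter. The bounds (11) persist, and saturation bounds the payloads by $s^{-2}$. The same argument applies, and the tube now ends outside $\mathcal S$. ∎

Call a scalar $j$ *useful* if $c_j>0$ and $|v_j^\top\nu|\ge1/(2\sqrt d)$. Some coordinate vector satisfies the second condition. An isotropic direction satisfies it with probability at least $1/(2d)$, because $(v^\top\nu)^2\le d$ has mean one.

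**Lemma 6 (One outward step).** There is a constant $C_2\ge8$, depending only on $m$ and $d$, with the following property. Let $b\ge\sigma$, and let the ball of radius $C_2\eta b$ around $K_t$ lie in $U$. Condition on $\mathcal F_t$ and on the directions and losses. Suppose that some scalar is useful, and that all scalars with $c_j>0$ have payloads bounded by $b$. Then, with probability at least $e^{-Cb^2/\sigma^2}$,
$$
\|K_{t+1}-K_t\|\le C_2\eta b,\qquad f(K_{t+1})\le f(K_t)-\eta b .
$$

*Proof.* Let $j_0$ be useful, and put $C_3=2m\sqrt d\,(2m\sqrt d+2)$. Require $|w_j|\le1$ for $j\ne j_0$, and
$$
\operatorname{sign}(v_{j_0}^\top\nu)\,\sigma w_{j_0}\in[C_3b,\ C_3b+\sigma].
$$
This event has probability at least $e^{-Cb^2/\sigma^2}$. On it, (1) gives $\nu^\top\widehat g_t\ge2b$ and $\|\widehat g_t\|\le C_2b$, with $C_2=\sqrt d\,(C_3+1+2m)$. The claim follows from $\|\nabla f-\nu\|\le1/C_2$. ∎

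We now treat the three terms of $H_\star$.

*Route 1 (one large increment).* Apply Lemma 5(a) with $s=C_1\eta^{1/3}$. At the resulting gain, $f\le2s$ and all payloads are bounded by $C/s^2$. Take $b=C\eta^{-2/3}$ large enough to bound the payloads, $\sigma$, and $2s/\eta$. With probability at least $c$, all packets arrive and some scalar is useful. Lemma 6 then produces a gain in $U$ with $f\le0$. Hence, for every scheme,
$$
p_{\rm fail}(C/\eta)\ge\exp(-C\eta^{-4/3}\sigma^{-2}).
$$
This proves the claim when $H_\star\ge c_*\eta^{-1/3}$, for any fixed $c_*>0$. From now on, assume $H_\star<c_*\eta^{-1/3}$ with $c_*$ small.

*Route 2 (silenced agents).* Suppose $H_\star=(\sigma^2L)^{1/4}$. Then $L$ is finite, so the stabilizing sets differ. By Lemma 3, we can choose $K_b$ and $U$ with the closure of $U$ contained in $\mathcal S^{(n_0)}$. The payloads of agent $n_0$ are bounded on $U$ by some constant $C_4\ge1$. Put
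$$
b=C_4H_\star^2=C_4\sigma\sqrt L,\qquad s=\frac{s_1}{H_\star},\qquad k_\star=\frac1{\eta H_\star^3},
$$
where $s_1\le s_0$ is a small constant. For small $c_*$, we have $s\ge C_1\eta^{1/3}$ and $s\ge4\eta b$.

Apply Lemma 5(a), which succeeds with probability at least $e^{-C\mathcal E}$. Then apply Lemma 6 repeatedly with this $b$ while $f(K_t)>3C_2\eta b$. Finish with one application in which $b$ is replaced by $3C_2b$. That step leaves $\mathcal S$.

Every step but the last decreases $f$ by an amount between $\eta b$ and $2C_2\eta b$. Hence $f\ge i\eta b$ at the start of the $i$th round from the end, and there are at most $2s/(\eta b)\le Ck_\star$ rounds. The total displacement is at most $Cs$, so the iterates stay in $U$ if $s_1$ is small. By (10), all costs before failure are at most $C/\eta\le\eta^{-2}$, so the estimates are accurate.

It remains to bound the probability that the hypotheses of Lemma 6 hold in each round.

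- *Dropout.* In case (b), and in case (c) with $p_{\rm drop}\ge p_0$, require that agent $n_0$ deliver a useful scalar and that all other agents lose every packet. This has probability at least $c\,p_{\rm drop}^m\ge e^{-CL}$.
- *Independent spherical directions.* Require that agent $n_0$ deliver a useful scalar and that every direction of every other agent satisfy $|v^\top\tilde g_{t,n}|\le b$. For $d\ge2$, one such inequality has probability at least $c\min\{1,b/\|\tilde g_{t,n}\|\}$. By (10), in the $i$th round from the end this is at least $c\min\{1,bf^2\}\ge c\min\{1,(i/k_\star)^2\}$. Since $\sum_{i\le k_\star}\log(k_\star/i)\le k_\star$, the product over all rounds is at least $e^{-Ck_\star}$.

These product bounds hold along every successful trajectory. Each application of Lemma 6 contributes a further factor $e^{-CL}$. The whole run therefore has probability at least $e^{-CLk_\star}$, and $Lk_\star=H_\star/(\eta\sigma^2)=\mathcal E$. It lasts at most $C/\eta$ rounds.

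*Route 3 (saturation).* If $H_\star=\sqrt Y$, apply Lemma 5(b) with $s=s_0/\sqrt Y$. This value is admissible for $Y_0\ge1$ and small $c_*$, and it gives $p_{\rm fail}(C/\eta)\ge e^{-C\mathcal E}$. ∎

### G. Proof of Theorem 2

Put $\bar\sigma^2=\sigma^2/(MN)$. Whenever the estimates are accurate,
$$
\widehat g_t=g+e+\bar\sigma\xi_t,\qquad g=\nabla J(K_t),\quad\|e\|\le\varepsilon,
$$
where the $\xi_t$ are independent standard Gaussian vectors.

*Step 1 (left inequality in (5)).* By Lemma 1, we can use $\Gamma=1/(2\eta)$ in Lemma 4 with $H=(1-o(1))(4\gamma^2\eta)^{-1/3}$. Let $\beta=\lambda/(\eta\bar\sigma^2)$ with $0<\lambda<\frac32$. A Gaussian integral gives
$$
\mathbb E[e^{\beta Z_t}|\mathcal F_t]=\Big(1-\frac\lambda2\Big)^{-d/2}\exp\Big(\frac1{2\bar\sigma^2}\Big[\frac{\|(1-\lambda)g+e\|^2}{1-\lambda/2}-\|g+e\|^2\Big]\Big).
$$
Since $(1-\lambda)^2<1-\lambda/2$, this is bounded in $g$, and it is at most one for large $\|g\|$. By Lemma 2, Lemma 4 applies with a constant $H'$. Thus $\liminf I_\eta\ge\lambda(2\gamma)^{-2/3}$. Let $\lambda\uparrow\frac32$.

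*Step 2 (bounds on $\kappa$).* In (4), it suffices to consider decreasing sequences. Indeed, suppose $x_j\ge x_{j-1}$ for some $j<k$. If $x_j\ge x_0$, start the sequence at $x_j$. Otherwise, let $i<j$ be the first index with $x_i\le x_j$, and step directly from $x_{i-1}$ to $x_j$. Either change shortens the sequence without increasing its energy.

Let $\Phi(x)=2/x-1/(2x^4)$. For $x,y>0$, expansion gives
$$
\tfrac12(y-x-x^{-2})^2=\Phi(y)-\Phi(x)+\tfrac12(y-x+y^{-2})^2+\frac{(x-y)^3}{x^2y^2}. \tag{12}
$$
The last step, from $x$, costs at least $\frac12(x+x^{-2})^2$, and
$$
\Phi(x)+\tfrac12(x+x^{-2})^2=\frac3x+\frac{x^2}2\ge\tfrac32\,3^{2/3},
$$
with equality at $x=3^{1/3}$. Summing (12) along a decreasing sequence gives $\kappa_r\ge\frac323^{2/3}-2/r$. Hence $\kappa>3.12$.

For the other bound, put $z_0=3^{1/3}$ and $z_{i+1}=z_i+z_i^{-2}$. This sequence tends to infinity. Traverse it backward and then step to zero. By (12),
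$$
\kappa\le\tfrac32\,3^{2/3}+\sum_{i\ge0}z_i^{-8}z_{i+1}^{-2}.
$$
The first term of the sum is less than $0.0145$. For $i\ge1$, we have $(z_{i+1}/z_i)^6\le(73/64)^6<2.21$. The remaining terms therefore sum to at most $2.21\int_{z_1}^\infty z^{-8}dz<0.0033$. Since $\frac323^{2/3}<3.1202$, we obtain $\kappa<3.14$.

*Step 3 (right inequality in (5)).* Fix a regular point with residue $a$. Put
$$
y_t=\frac{K_t-K_b}{(a\eta)^{1/3}},\qquad\Lambda=\frac{a^{2/3}}{\bar\sigma^2\eta^{4/3}} .
$$
By Definition 2, $\nabla J=-(a\nu+o(1))/f^2$ as $K\to K_b$. Hence
$$
y_{t+1}=y_t+\frac{\nu}{(\nu^\top y_t)^2}+o(1)-\Lambda^{-1/2}\xi_t, \tag{13}
$$
uniformly on compact subsets of $\{\nu^\top y>0\}$.

Fix a large $r$ and a sequence in (4) with $x_k<0$ and energy at most $\kappa+1/r$. Apply Lemma 5(a) with $s=(a\eta)^{1/3}x_0$. With probability at least $e^{-C\Lambda/r}$, it brings $y_t$ within $C/\sqrt r+o(1)$ of $x_0\nu$.

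Require the next $k$ iterates to lie within a small distance $\delta$ of $x_1\nu,\dots,x_k\nu$. This causes failure. By (13) and the Gaussian density, it has conditional probability at least
$$
\exp\big(-\Lambda[\kappa+C/\sqrt r+O(\delta)+o(1)]\big),
$$
where the constant in $O(\delta)$ depends on the chosen sequence. Let $\eta\to0$, then $\delta\to0$, then $r\to\infty$. We obtain $\limsup I_\eta\le\kappa a^{2/3}$. Take the infimum over regular points.

*Step 4 (scalar plants).* Now $\mathcal S$ is a bounded interval, and both endpoints are regular, as the formula $J^{(n)}=\Sigma_0(Q+RK^2)/(1-(A^{(n)}-B^{(n)}K)^2)$ shows. At each endpoint, let $x$ be the signed distance into $\mathcal S$ in units of $(a\eta)^{1/3}$, with $a$ the residue of that endpoint.

Fix $0<\delta<1$ and a large $r$. Let $t_1$ be the first time that $x\le\delta$ at either endpoint. Failure by time $T$ implies $t_1\le T$. Let $t_0<t_1$ be the last time that $x\ge r$ at both endpoints.

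Before $t_1$, the estimates are accurate and the mean step is $O(\eta^{1/3})$. Except with probability $Te^{-c/\eta^2}$, all steps up to $t_1$ are thus shorter than one fifth of the interval. The iterates from $t_0$ to $t_1$ then stay on the side of one endpoint. In its coordinate, for $t_0\le t<t_1$,
$$
x_{t+1}=x_t+x_t^{-2}+o(1)\pm\Lambda^{-1/2}\xi_t ,
$$
where the error is uniform.

Fix a large integer $k_0$, and let $\Xi$ be the Euclidean norm of $(\xi_{t_0},\dots,\xi_{t_0+k_0-1})$. If $t_1-t_0\le k_0$, then lowering the last point by at most $\delta$ gives a sequence admissible in (4). Therefore
$$
\Lambda^{-1/2}\,\Xi\ge\sqrt{2\kappa_r}-\delta-o(1). \tag{14}
$$
If $t_1-t_0>k_0$, then $x_t\in(\delta,r)$ for $t_0<t\le t_0+k_0$. Summing the recursion gives
$$
\sqrt{k_0}\,\Lambda^{-1/2}\,\Xi\ge(k_0-1)r^{-2}-r-o(1),
$$
which also implies (14) when $k_0$ is large enough in terms of $r$.

At both endpoints, $\Lambda\ge a_\star^{2/3}/(\bar\sigma^2\eta^{4/3})$. A union bound over the at most $T$ possible values of $t_0$, together with the chi-square tail with $k_0$ degrees of freedom, yields
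$$
\liminf I_\eta\ge\tfrac12\big(\sqrt{2\kappa_r}-\delta\big)^2a_\star^{2/3}.
$$
Let $\delta\to0$ and $r\to\infty$, and combine with Step 3. ∎
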